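# A real-valued quantum example is worth one gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum examples of real-valued functions were recently proposed as a source of exponential advantage in learning periodic neurons. We ask what classical data such an example is worth, and find that the answer is a random point labeled with the value and the gradient of the target. First, quantum examples and gradient samples simulate each other in polynomial time, up to a smooth perturbation of the target that vanishes as the label precision grows. Second, with no perturbation, we determine to within one copy how many quantum examples are needed to learn any analytic family with a continuous prior to arbitrary accuracy. The lower bound holds for entangled measurements and at every label precision. For a network of $k$ periodic neurons in $d$ dimensions, $k+1$ quantum examples suffice and $k-1$ do not, while the classical threshold is $k(d+1)$.

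## I. Introduction

A quantum example is a superposition of all labeled inputs, weighted by the square roots of their probabilities [1]. For Boolean functions under the uniform distribution, quantum examples allow Fourier sampling and can be far more useful than classical examples [1, 2]. In distribution-free PAC learning with small error, they save at most a constant factor [3].

Lewis, Gilboa and McClean [4] extended the subject to real-valued targets and non-uniform distributions. They apply period finding to periodic neurons, which are hard for classical gradient methods [5], and ask what other classes, distributions and encodings permit. Further work uses the quantum Hermite transform to test real functions [6] and to learn Gaussian halfspaces [7]. Each of these algorithms exploits a particular class.

General limits are harder to obtain. The usual lower bounds count the information in a copy, and this grows without bound as the labels become more precise. A single real-valued example might therefore reveal many derivatives of the target, or relations between distant inputs. This leads to our question:

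*What classical data is a quantum example of a real-valued function worth?*

We show that it is worth a *gradient sample* $(x,f(x),\nabla f(x))$ at a random $x$, the data used in Sobolev training [8]. Extracting a gradient from an example is an adaptation of Jordan's query algorithm [9]. Our main results are two converses. One efficiently rebuilds many copies of the example state from gradient samples. The other shows that, for any analytic family, $n$ copies fail whenever $n$ gradient samples leave a parameter undetermined.

The closest earlier results concern polynomial interpolation with chosen queries. Childs, van Dam, Hung and Shparlinski found the optimal number of queries for univariate polynomials over finite fields [10]. Chen, Childs and Hung obtained speedups of about $d+1$ over $\mathbb C$ and $(d+1)/2$ over $\mathbb R$ for polynomials in $d$ variables [11]. These works use the linearity of the target in its parameters, and prove optimality over finite fields. Our threshold applies to real families that are nonlinear in their parameters, including neural networks.

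## II. Results

### A. Problem definition

Let $\mathcal D$ be a distribution on $\mathbb R^d$ with density $p$. As in [4], labels are rounded down to multiples of $1/M$ for an integer $M\ge1$, which we call the *precision*. The example state of $f:\mathbb R^d\to\mathbb R$ is
$$|\psi_{f,M}\rangle=\int\sqrt{p(x)}\,|x\rangle\,|\lfloor Mf(x)\rfloor\rangle\,dx .$$
In the *grid version*, $x$ ranges over $N^{-1}\mathbb Z^d$ and has probability $\mathcal D(x+[0,1/N)^d)$, where $N\ge M^2$ is a power of two. Section II B holds for both versions, and running times refer to the grid. Section II C uses the continuous input register.

A *gradient sample* is $(x,f(x),\nabla f(x))$ with $x\sim\mathcal D$. The loss of a hypothesis $h$ is $\mathcal L(h,f)=\mathbb E_{x\sim\mathcal D}\min\{1,(h(x)-f(x))^2\}$.

We call $f$ *$L$-smooth* if $|f|\le L$, $\|\nabla f\|\le L$, and $\nabla f$ is $L$-Lipschitz. We call $\mathcal D$ *$B$-regular* if
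$$\mathbb E\|x\|\le B\qquad\text{and}\qquad\|p(\cdot+v)-p\|_1\le B\|v\|\quad\text{for all }v .$$
Gaussians, uniform distributions on cubes, and the flat distributions of [4] are regular. So is any distribution with finite mean after convolution with a narrow Gaussian.

### B. Equivalence with gradient samples

Let $f$ be smooth and $\mathcal D$ regular, and let $M$ exceed a fixed polynomial in the other parameters.

**Theorem 1** (Extraction; informal version of Theorem 4). *From $O(n^{3/2})$ copies of $|\psi_{f,M}\rangle$, one can efficiently produce $n$ accurate gradient samples.*

The overhead comes from rounding. A single copy already gives a short list of triples, one of which is likely to be an accurate gradient sample (Lemma 3). The gradient of a periodic neuron $\tilde g(w\cdot x)$ is parallel to $w$, so this gives a route to the hidden direction that needs no period finding.

**Theorem 2** (Simulation; informal version of Theorem 5). *Fix $q$. There is a random trigonometric polynomial $u$, independent of $f$, whose derivatives of order at most $q$ are bounded by $M^{-1/7}$ with high probability. From $n$ gradient samples of $f$, one can efficiently prepare a state close to $\mathbb E_u\,|\psi_{f+u,M}\rangle\langle\psi_{f+u,M}|^{\otimes n}$.*

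All $n$ copies share the same $u$, which is a sum of $d$ periodic neurons with tiny output weights. The Hessian of $f$ survives this perturbation almost unchanged, yet the simulator never needs it.

Call a learner *stable* if it tolerates inverse-polynomial smooth perturbations of the target and works at every large precision in time polynomial in $\log M$.

**Corollary 1.** *A class of smooth functions has an efficient stable learner from quantum examples over regular distributions if and only if an efficient quantum algorithm learns it from classical gradient samples of inverse-polynomial accuracy.*

### C. Sample threshold

We now remove the perturbation. Let $f_\theta$ be an analytic family with $P$ non-redundant real parameters. Define $n_\star$ as the least $n$ for which the map
$$\theta\mapsto\big(f_\theta(x_i),\nabla f_\theta(x_i)\big)_{i\le n}$$
has Jacobian of rank $P$ at some $(\theta,x_1,\dots,x_n)$.

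**Theorem 3** (Threshold; informal version of Theorem 6). *Let $\theta$ and $x$ have arbitrary densities. Then $n_\star+1$ quantum examples of sufficient precision learn $f_\theta$ to any accuracy and confidence. With fewer than $n_\star$ examples, the probability of reaching loss $\epsilon$ tends to zero with $\epsilon$, uniformly over all precisions and all joint measurements.*

For classical examples, the threshold in the same sense is $P$.

**Corollary 2.** *The thresholds are as follows, where $\sigma$ is any non-polynomial analytic activation, such as $\cos$ or $\tanh$.*

| Family | Classical ($P$) | Quantum ($n_\star$) |
|---|---|---|
| Networks $\sum_{j\le k}\beta_j\sigma(w_j\cdot x)$ | $k(d+1)$ | $k$ |
| Periodic neurons $\sum_{j\le D}\beta_j\cos(2\pi j\,w\cdot x)$ | $d+D$ | $\lceil (D+1)/2\rceil$ |
| Quadratic forms, $d\ge2$ | $d(d+1)/2$ | $d$ |
| Polynomials of degree at most $D$, where $D\ge5$ | $\binom{d+D}{D}$ | $\lceil P/(d+1)\rceil$ |

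*In the first and last rows, the lower bound holds even if the precision of each copy is chosen adaptively.*

A shallow network thus costs one quantum example per neuron, whatever the dimension. The second row is the class of [4] without its constraints on $w$ and $\beta$. The third row shows that a copy does not reveal a Hessian, since one Hessian determines a quadratic form. For the last row, the real algorithm of [11] uses $2n_\star$ chosen queries to reach success probability one.

## III. Discussion

For stable learners, the role of real-valued quantum data is to supply first derivatives. Algorithms and hardness results for such learners can therefore be sought in a model with purely classical data.

The results have limits. Theorem 2 is false without the perturbation (Appendix D), and it does not constrain learners that rely on deliberately coarse labels. The learner it produces has classical data but still runs on a quantum computer.

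Theorem 3 fixes the family and the distribution and lets $\epsilon\to0$. It gives no rates and no efficient decoder. In [4], by contrast, the distribution widens as the accuracy improves.

Two questions remain. Does the lower bound hold with adaptive precisions for every analytic family? Can it be made quantitative at constant error, uniformly in the size of the network?

## IV. Methods

### A. Equivalence with gradient samples

Divide space into cells of side about $M^{-2/3}$. On one cell the target is affine up to an error much smaller than $1/M$, while its label can still take many values. Measuring the cell leaves essentially the state used in Jordan's algorithm.

For the converse, we show that a random perturbation has the same effect as this measurement. In the Fourier basis of the labels, $n$ copies carry the phase $M\sum_i\lambda_iu(x_i)$. Averaging over $u$ destroys the coherence between two configurations unless their measures $\sum_i\lambda_i\delta_{x_i}$ have nearly equal low-frequency Fourier coefficients. These coefficients locate separated points far more accurately than the cell size. What remains is a symmetrized product of affine cell states, which gradient samples suffice to prepare.

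The argument borrows three ideas: localization by decoherence [12], the reduction of randomly phased copies to symmetrized states [13, 14], and super-resolution of separated spikes [15].

### B. Sample threshold

For the upper bound, $n_\star$ gradient samples leave a finite list of candidates, and one more example selects among them.

With fewer samples, some direction in parameter space preserves all observed values and gradients. We extend it to a vector field that preserves the phases of the density matrix. The divergence theorem then bounds how sharply any measurement can localize one parameter. The precision enters only through a unitary conjugation, so the bound does not depend on it.

## Appendix A: Preliminaries

Write $e(s)=e^{2\pi is}$. Throughout, $B,L\ge1$ and $\delta,\gamma\in(0,1/2]$. For vectors of norm at most one, $\big\||a\rangle\langle a|-|b\rangle\langle b|\big\|_1\le2\|a-b\|$.

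We identify the label $|j\rangle$ with the function $t\mapsto e(tj)$ on $[-\frac12,\frac12)$. The example state then has wave function $\sqrt{p(x)}\,e(t\lfloor Mf(x)\rfloor)$.

**Lemma 1** (Rounding). *For each integer $K\ge1$ there are coefficients $|c_m(t)|\le1$ such that*
$$F_t(y)=\sum_{|m|\le K}c_m(t)\,e((t+m)y)$$
*satisfies $|F_t|\le1$. The error $|e(t\lfloor y\rfloor)-F_t(y)|^2$ is $1$-periodic in $y$, with mean at most $4/K$.*

*Proof.* We have $e(t\lfloor y\rfloor)=e(ty)\,e(-t\{y\})$. The second factor is periodic, and for $m\neq0$ its $m$th Fourier coefficient has modulus $|\sin\pi t|/(\pi|t+m|)\le1/|m|$. Replace it by its Fejér mean, with weights $(1-|m|/K)_+$. This has modulus at most one. By Parseval's identity, the mean squared error is at most $\sum_{m\ne0}\min\{1,|m|/K\}^2/m^2\le4/K$. ∎

Let $r$ be the power of two in $[M^{-2/3},2M^{-2/3})$. A *cell* is a cube $r(j+[0,1)^d)$ with $j\in\mathbb Z^d$. Let $\bar p$ be the cellwise average of $p$. Write $|Q,f\rangle$ for the example state of the uniform distribution on the cell $Q$, and set
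$$|\bar\psi_f\rangle=\sum_Q\sqrt{\mathcal D(Q)}\,|Q,f\rangle .$$

**Lemma 2** (Cells). *For any density, $\|\psi_{f,M}-\bar\psi_f\|^2\le\|p-\bar p\|_1$, which tends to zero with $r$. If $\mathcal D$ is $B$-regular and $I$ is an interval, then*
$$\|p-\bar p\|_1\le dBr,\qquad\Pr[x_j\in I]\le B|I|,\qquad\Pr[x_j\in I+r\mathbb Z]\le|I|/r+Br .$$

*Proof.* The first inequality follows from $(\sqrt a-\sqrt b)^2\le|a-b|$; passing to the grid does not increase $L^1$ distance. Convergence follows by approximating $p$ with continuous compactly supported functions.

Averaging over cells in one coordinate is an $L^1$ contraction. It moves a regular $p$ by at most $r^{-1}\int_{-r}^rB|h|\,dh=Br$. Summing over coordinates gives the bound $dBr$.

The probability of $I$ is the change in the probability of a half-line under a shift by $|I|$. Finally, shifting $I+r\mathbb Z$ by $h\in[0,r)$ changes its probability by at most $Br$, and the average probability over $h$ is at most $|I|/r$. ∎

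We also use that a nonzero real-analytic function on a connected open set vanishes only on a null set. Hence a matrix of analytic functions attains its maximal rank on an open set of full measure. Likewise, a nonconstant analytic function of a random vector with a density has a density.

## Appendix B: Detailed problem statement

Let $\|u\|_{C^q}=\max_{|\alpha|\le q}\sup|\partial^\alpha u|$. In Corollary 1, $q\ge2$ is any fixed integer, and $B$ and $L$ are polynomial in $d$. To *learn* $f$ is to output $h$ with $\mathcal L(h,f)\le\epsilon$ with probability at least $1-\delta$.

**Definition 1.** Let $\Lambda$ be a polynomial in $d,1/\epsilon,1/\delta$.

- A *stable learner* learns each $f$ in the class from copies of $|\psi_{f+u,M}\rangle$, for every $u$ with $\|u\|_{C^q}\le1/\Lambda$ and every power of two $M\ge\Lambda$, with $N=M^2$. It runs in time $\mathrm{poly}(\Lambda,\log M)$.
- A *gradient learner* is a quantum algorithm that learns each $f$ in the class from gradient samples whose entries are altered arbitrarily by at most $1/\Lambda$. It runs in time $\mathrm{poly}(\Lambda)$.

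**Definition 2.** An *analytic family* is a real-analytic function $f_\theta(x)$ on $\Theta\times\mathbb R^d$, where $\Theta\subseteq\mathbb R^P$ is open and connected and $P\ge2$. We require the $P$ functions $\partial_{\theta_a}f_\theta$ to be linearly independent for some $\theta$. Set
$$\mathcal J_n(\theta,\mathbf x)=\big(f_\theta(x_i),\nabla f_\theta(x_i)\big)_{i\le n},\qquad\mathrm{rk}(n)=\max_{\theta,\mathbf x}\operatorname{rank}\partial_\theta\mathcal J_n .$$
Thus $n_\star=\min\{n:\mathrm{rk}(n)=P\}$.

Linear independence gives points $y_1,\dots,y_P$ with $\det(\partial_{\theta_a}f_\theta(y_b))\ne0$ for some $\theta$, and hence for almost every $\theta$. So $n_\star\le P$, and $\theta\mapsto f_\theta$ is injective near almost every $\theta$. Since $P\ge2$, the $f_\theta$ are not all constant. Therefore $\nabla f_\theta(x)\ne0$ for almost every $(\theta,x)$.

## Appendix C: From quantum examples to gradient samples

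**Theorem 4** (Extraction). *There is a constant $C$ with the following property. Let $f$ be $L$-smooth, let $\mathcal D$ be $B$-regular, and let $M\ge(ndBL/\gamma\delta)^C$. From $O((n/\delta)^{3/2})$ copies of $|\psi_{f,M}\rangle$, an algorithm outputs $n$ triples in time $\mathrm{poly}(n,d,1/\delta,\log N)$. These can be coupled with $n$ independent gradient samples so that, with probability at least $1-\delta$, all entries agree to within $\gamma$.*

**Algorithm 1** (one copy). Let $J=1/r$.

1. Measure the cell $Q$ of the input, and let $\hat x$ be a corner of $Q$.
2. Draw $s$ uniformly from $\{0,\dots,J-1\}$. Measure the block $s+bJ+\{0,\dots,J-1\}$ containing the label, and set $\hat y=(s+bJ)/M$.
3. Measure the label in the Fourier basis of its block, obtaining $t\in J^{-1}\mathbb Z\cap[-\frac12,\frac12)$.
4. Measure the input in the Fourier basis of $Q$, obtaining $\xi\in r^{-1}\mathbb Z^d$.

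Consider the algorithm on input $\bar\psi_f$. The cell $Q$ is distributed as the cell of a point $x_0\sim\mathcal D$, and we couple the two. The labels on $Q$ differ by at most $MLr\sqrt d+1$. They therefore lie in one block, except with probability $O(L\sqrt d\,M^{-1/3})$ over $s$.

When they do, Step 2 leaves the state unchanged and $|\hat y-f(x_0)|\le M^{-1/3}$. The outcome $t$ is uniform, and the remaining wave function on $Q$ is proportional to
$$e(t\lfloor Mf(x)\rfloor).\tag{C1}$$
On $Q$, Taylor's theorem gives
$$M\,|f(x)-f(x_0)-\nabla f(x_0)\cdot(x-x_0)|\le2LdM^{-1/3}.\tag{C2}$$

Suppose Step 4 is applied to a plane wave $e(\kappa\cdot x)$. In each coordinate, a frequency at distance $a/r$ from $\kappa_j$ has probability at most $1/(4a^2)$. Summing over $a>M^{1/6}$ gives
$$\Pr\big[\|\xi-\kappa\|_\infty>M^{5/6}\big]\le dM^{-1/6}.\tag{C3}$$
On the grid, distances are taken modulo $N$. This is harmless because our frequencies are below $N/4$.

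*Proof of Theorem 4.* Let $\tau=\sqrt{\delta/n}/100$, and run Algorithm 1 on $\lceil8n/\tau\delta\rceil$ copies. Accept a run if $t\in[\tau,2\tau]$. Output $(\hat x,\hat y,\xi/(tM))$ for the first $n$ accepted runs.

For large $C$, replacing every copy by $\bar\psi_f$ and excluding split blocks costs at most $\delta/4$ in probability. Each run is then accepted with probability at least $\tau/2$, independently of its cell. By Markov's inequality for the waiting time, fewer than $n$ runs are accepted with probability at most $\delta/4$.

In an accepted run, (C2) shows that the state (C1) is within $8\pi\tau$ of a plane wave of frequency $tM\nabla f(x_0)$. By (C3),
$$\|\xi/(tM)-\nabla f(x_0)\|_\infty\le M^{-1/6}/\tau\le\gamma,$$
except with probability $2(8\pi\tau)^2+2dM^{-1/6}\le\delta/(2n)$. The errors in $\hat x$ and $\hat y$ are also at most $\gamma$. All operations are arithmetic or quantum Fourier transforms. ∎

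For the sample threshold we need a version that discards no copies.

**Lemma 3** (One copy). *Let $p$ be any density, and let $f\in C^2$ have $\nabla f\ne0$ almost everywhere. Fix $K$ and $\gamma$. As $M\to\infty$, with probability at least $1-10/K-o(1)$, one of the triples*
$$\Big(\hat x,\ \hat y,\ \frac{\xi}{(t+m)M}\Big),\qquad|m|\le K,$$
*is within $\gamma$ of the gradient sample at $x_0$.*

*Proof.* By Lemma 2 and dominated convergence, we may work with $\bar\psi_f$ and fix $x_0$ with some $\partial_jf(x_0)\ne0$. The estimates above then hold with a local constant $L$.

Along the $j$th direction of $Q$, the derivative $\partial_jf$ varies by a factor $1+o(1)$, and $Mf$ crosses a number of integers that tends to infinity. So for $x$ uniform in $Q$ and large $M$, the fractional part of $Mf(x)$ has density at most $2$. By Lemma 1, the state (C1) is within $\sqrt{8/K}$ of $F_t(Mf(x))$.

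By (C2), each of the $2K+1$ terms of this sum is within $o(1)$ of a multiple of a plane wave of frequency $(t+m)M\nabla f(x_0)$. By (C3) and the triangle inequality, $\xi$ lies within $M^{5/6}$ of one of these frequencies, except with probability $8/K+o(1)$. Finally, $|t|\ge1/K$ except with probability $2/K+o(1)$. In that case, division by $(t+m)M$ leaves an error of at most $KM^{-1/6}$. ∎

## Appendix D: From gradient samples to quantum examples

**Theorem 5** (Simulation). *For each $q$ there is a constant $C_q$ with the following property. If $M\ge(ndBL/\delta)^{C_q}$, there is a random trigonometric polynomial $u$ with*
$$\Pr\big[\|u\|_{C^q}\le M^{-1/7}\big]\ge1-\delta,$$
*and an algorithm running in time $\mathrm{poly}(n,d,B,L,1/\delta,\log N)$. For every $L$-smooth $f$ and $B$-regular $\mathcal D$, given $n$ gradient samples with entries altered by at most $M^{-2}$, its average output is within trace distance $\delta$ of*
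$$\rho=\mathbb E_u\,|\psi_{f+u,M}\rangle\langle\psi_{f+u,M}|^{\otimes n}.$$

Let $T=\lceil(ndBL/\delta)^C\rceil$ for a large absolute constant $C$. We choose $C_q$ so that $M$ exceeds a sufficiently large power of $T$. Set $D=\lceil512\,T^4\ln M\rceil+1$ and
$$u(x)=M^{-1/6}\sum_{j=1}^d\sum_{l=0}^D\Big(a_{jl}\cos\frac{2\pi lx_j}{4T}+b_{jl}\sin\frac{2\pi lx_j}{4T}\Big).$$
The coefficients are independent, with density $(\sin\pi a)^2/(\pi a)^2$. This density satisfies
$$\mathbb E\,e(\zeta a)=(1-|\zeta|)_+,\qquad\Pr[|a|>A]\le1/A.\tag{D1}$$

With probability at least $1-\delta$, all coefficients are at most $2d(D+1)/\delta$ in absolute value. Then
$$\|u\|_{C^q}\le4d^2(D+1)^{q+2}M^{-1/6}/\delta\le M^{-1/7}.$$
Applying (D1) to a constant term of $u$ shows that
$$M(f+u)(x)\text{ is uniform modulo }1\text{ for every fixed }x.\tag{D2}$$

### 1. The perturbation measures the cells

Call a configuration $(x_i,t_i)_{i\le n}$ *good* if:

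1. $\|x_i\|_\infty\le T$ for all $i$;
2. in each coordinate, the $n$ points are pairwise at least $1/T$ apart;
3. every coordinate $x_{ij}$ is more than $M^{-3/4}$ away from $r\mathbb Z$;
4. the numbers $0,t_1,\dots,t_n$ are pairwise at least $1/T$ apart modulo $1$.

Draw the $x_i$ from $\mathcal D$ and the $t_i$ uniformly, all independently. By Markov's inequality and Lemma 2, the configuration fails to be good with probability $O(n^2dB/T)$. Rounding to the grid moves coordinates by at most $M^{-2}$ and does not affect this estimate.

**Lemma 4** (Locating spikes). *Take two good configurations. Let $\lambda_i=t_i+m_i$ and $\lambda_i'=t_i'+m_i'$, with integers $|m_i|,|m_i'|\le T$. Write $s=x/(4T)$, and suppose that*
$$\Big|\sum_i\lambda_i\,e(ls_{ij})-\sum_i\lambda_i'\,e(ls_{ij}')\Big|\le2M^{-5/6}\qquad(j\le d,\ |l|\le D).\tag{D3}$$
*Then the two configurations occupy the same set of cells.*

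*Proof.* In each coordinate, the points $s_{ij}$ lie in $[-\frac14,\frac14]$ and are $\Delta$-separated, where $\Delta=1/(4T^2)$. The same holds for the primed points.

Fix $i$ and $j$. At most one primed point is closer than $\Delta/2$ to $s_{ij}$. Let $I$ be the arc around $s_{ij}$ of radius $3\Delta/8$ if some primed point lies within $\Delta/4$, and of radius $\Delta/8$ otherwise. All $2n$ points are then at least $\Delta/8$ away from the endpoints of $I$. The arc contains no other unprimed point and at most one primed point.

Let $G$ be the probability density on $\mathbb R/\mathbb Z$ proportional to $\cos^{2(D-1)}(\pi s)$. Its normalizing integral is at least $1/(2D)$. Since $\cos^2\pi s\le e^{-4s^2}$ for $|s|\le\frac12$, its mass outside $(-\Delta/8,\Delta/8)$ is at most
$$2D\,e^{-(D-1)\Delta^2/16}\le1/M .$$
Thus $\chi=1_I*G$ is within $1/M$ of $1_I$ at all $2n$ points. It is a trigonometric polynomial of degree at most $D-1$, with coefficients bounded by one.

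Apply (D3) to the polynomials $\chi(s)$ and $\chi(s)e(s)$. For $l\in\{0,1\}$ we obtain
$$\Big|\lambda_i\,e(ls_{ij})-\sum_{i':\,s'_{i'j}\in I}\lambda'_{i'}\,e(ls'_{i'j})\Big|\le4DM^{-5/6}+\frac{2n(T+1)}{M}\le M^{-4/5}.$$
As $|\lambda_i|\ge1/T$, the case $l=0$ shows that $I$ contains a primed point $i'$, and that $|\lambda_i-\lambda'_{i'}|\le M^{-4/5}$. The case $l=1$ then gives $|e(s_{ij})-e(s'_{i'j})|\le2TM^{-4/5}$. Since $|e(s)-e(s')|\ge4|s-s'|$ in this range,
$$|x_{ij}-x'_{i'j}|\le2T^2M^{-4/5}\le M^{-3/4}.$$

The weights $\lambda'$ are $1/T$-separated, so $i'$ does not depend on $j$. The weights $\lambda$ are also $1/T$-separated, so $i\mapsto i'$ is a bijection. By condition 3, $x_i$ and $x'_{i'}$ lie in the same cell. ∎

For a multiset $\mathbf Q$ of $n$ cells, let $\Pi_{\mathbf Q}$ project onto the inputs that occupy $\mathbf Q$ in any order. Define $\mathcal P(\rho)=\sum_{\mathbf Q}\Pi_{\mathbf Q}\,\rho\,\Pi_{\mathbf Q}$.

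**Lemma 5** (Localization). $\|\rho-\mathcal P(\rho)\|_1=O\big(n\sqrt{dB/T}\big)$.

*Proof.* Let $\Psi_u=\psi_{f+u,M}^{\otimes n}$. Using Lemma 1 with $K=T$, define
$$\tilde\Psi_u=1_{\rm good}\prod_i\sqrt{p(x_i)}\;F_{t_i}\big(M(f+u)(x_i)\big).$$
Replace the $n$ factors one at a time, using (D2) and $|F_t|\le1$. This gives $\mathbb E_u\|\Psi_u-\tilde\Psi_u\|^2=O(n^2dB/T)$.

Consider the kernel of $\tilde\rho=\mathbb E_u|\tilde\Psi_u\rangle\langle\tilde\Psi_u|$ at two good configurations. It is a finite linear combination of terms
$$\mathbb E_u\;e\Big(M\sum_i\lambda_iu(x_i)-M\sum_i\lambda_i'u(x_i')\Big).$$
Each term factors over the coefficients of $u$. By (D1), it vanishes unless the real and imaginary parts of every difference in (D3) are smaller than $M^{-5/6}$ in absolute value.

Lemma 4 therefore gives $\tilde\rho=\mathcal P(\tilde\rho)$. Since $\mathcal P$ contracts the trace norm, $\|\rho-\mathcal P(\rho)\|_1\le2\|\rho-\tilde\rho\|_1$, and the claim follows. ∎

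### 2. The simulator

**Algorithm 2.** The input is $(\hat x_i,\hat y_i,\hat g_i)_{i\le n}$.

1. Let $Q_i$ be the cell of $\hat x_i$. Abort if two cells coincide.
2. Set $\ell_i(x)=\hat y_i+\hat g_i\cdot(x-\hat x_i)$, and draw $u$.
3. Output
$$\frac1{\sqrt{n!}}\sum_{\alpha\in S_n}\ \bigotimes_{i=1}^n\,\big|Q_{\alpha(i)},\,\ell_{\alpha(i)}+u\big\rangle.\tag{D4}$$

*Proof of Theorem 5.* By Lemmas 2 and 5, $\rho$ is within $O(n\sqrt{dB/T})$ of $\mathbb E_u\,\mathcal P\big(|\bar\psi_{f+u}\rangle\langle\bar\psi_{f+u}|^{\otimes n}\big)$.

For distinct cells, $\Pi_{\mathbf Q}\bar\psi_{f+u}^{\otimes n}$ equals $\sqrt{n!\prod_i\mathcal D(Q_i)}$ times the state (D4) with each $\ell_i$ replaced by $f$. The square of this factor is the probability that $n$ independent samples occupy $\mathbf Q$. Repeated cells have probability at most $n^2Br$. The input errors change a cell with probability at most $nd(2M^{-2}/r+Br)$.

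It remains to replace $f$ by $\ell_i$ on $Q_i$. By (C2), $M|f-\ell_i|=O(LdM^{-1/3})$ there. The two labels at $x$ can differ only if $M(f+u)(x)$ is this close to an integer. By (D2),
$$\mathbb E_u\big\|\,|Q_i,f+u\rangle-|Q_i,\ell_i+u\rangle\big\|^2=O(LdM^{-1/3}).$$
Symmetrization is an isometry on states supported in fixed distinct cells, so the replacement costs $O(n\sqrt{Ld}\,M^{-1/6})$. For our choice of constants, the errors sum to less than $\delta$.

To prepare a cell state, apply Hadamard gates and compute the label reversibly. It suffices to evaluate $\ell_i+u$ to accuracy $M^{-2}$, because the estimate just given also covers this error. We may abort if a coefficient of $u$ exceeds $M$, which by (D1) has negligible probability. To symmetrize, permute the registers under the control of a uniform superposition over $S_n$. Then erase the permutation, which can be computed from the order of the distinct cells. ∎

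*Proof of Corollary 1.* Suppose a gradient learner is given. For large $\Lambda$, the function $f+u$ is $(L+1)$-smooth, and its gradient samples are within $1/\Lambda$ of those of $f$. Theorem 4 supplies the required samples from a number of copies that does not depend on $M$.

Conversely, a stable learner uses $n=\mathrm{poly}(\Lambda,\log M)$ copies. We can therefore choose a polynomially large $M$ with $M\ge(ndBL/\delta)^{C_q}$ and $M^{1/7}\ge\Lambda$. Run the learner on the output of Algorithm 2. By Theorem 5 it fails with probability at most $3\delta$, and we rescale $\delta$. ∎

*The perturbation is necessary.* Let $\mathcal D$ be uniform on $\{x:1\le|x_j|\le2\text{ for all }j\}$. Let $f_S$ be a smooth extension of $\prod_{j\in S}\operatorname{sign}x_j$. One unperturbed example reveals $S$ with probability $1/2$ by Fourier sampling [2]. The gradient vanishes on the support, so a gradient sample carries at most one bit about $S$.

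## Appendix E: Sample threshold

**Theorem 6** (Threshold). *Let $f_\theta$ be an analytic family. Let $\theta$ have any density $\mu$ and let $\mathcal D$ have any density $p$. Probabilities below include the draw of $\theta$.*

1. *For all $\epsilon,\delta>0$ and all sufficiently large $M$, measuring $n_\star+1$ copies of $|\psi_{f_\theta,M}\rangle$ separately yields loss at most $\epsilon$ with probability at least $1-\delta$.*
2. *Let $n<n_\star$. For every $\delta>0$ there is an $\epsilon>0$ such that, for every $M$, every learner given $n$ copies achieves loss at most $\epsilon$ with probability at most $\delta$.*
3. *If also $\mathrm{rk}(n)=n(d+1)$, then part 2 holds for learners that choose the precision of each copy adaptively.*

### 1. Upper bound

*Proof of part 1.* Let $n=n_\star$. Near almost every $(\theta,\mathbf x)$, the inverse function theorem gives a continuous map $\Gamma$, defined on an open set of data, with $\Gamma(\mathbf x,\mathcal J_n(\theta,\mathbf x))=\theta$. Finitely many such neighborhoods cover probability $1-\delta/4$. We may take the ranges of their maps to lie in a compact set $\Theta_0\subset\Theta$.

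Apply Lemma 3 with $K=\lceil40n/\delta\rceil$ to $n$ copies. Evaluate each $\Gamma$ on each combination of the resulting triples at which it is defined. This gives a list in $\Theta_0$ whose length is bounded independently of $M$. With probability at least $1-\delta/2-o(1)$, we have $\theta\in\Theta_0$ and the list contains a point within $o(1)$ of $\theta$.

Measure the last copy in the computational basis. This gives a fresh $x$, together with $f_\theta(x)$ to within $1/M$. Output the candidate that best fits this value. Its error at $x$ is $o(1)$ with probability at least $1-\delta/2-o(1)$.

By a union bound over the list, it now suffices to show that
$$\sup\ \Pr_x\big[|f_{\theta'}(x)-f_\theta(x)|\le\gamma\big]\to0\quad\text{as }\gamma\to0,$$
where the supremum is over pairs in $\Theta_0$ with $\mathcal L(f_{\theta'},f_\theta)\ge\epsilon$. If this failed, compactness and Fatou's lemma would give such a pair that agrees on a set of positive measure. The two analytic functions would then be identical, a contradiction. ∎

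### 2. Lower bound

Each outcome $o$ of a learner records the requested precisions $\mathbf M(o)=(M_1,\dots,M_n)$ and a hypothesis $h_o$. In part 2, the $M_i$ are all equal. The pseudometric $\sqrt{\mathcal L}$ is separable, so at the cost of replacing $\epsilon$ by $4\epsilon$ we may assume that there are countably many outcomes.

There is an operator $E_o\ge0$ such that $o$ has probability $\|E_o^{1/2}\bigotimes_i\psi_{f_\theta,M_i}\|^2$. Suppose instead that the $n$ registers start in an arbitrary joint state, and that a unitary $U_{i,M}$ is applied to register $i$ when it is requested at precision $M$. The outcome probabilities still sum to one, so
$$\sum_oU_o^\dagger E_oU_o=I,\qquad U_o=\bigotimes_iU_{i,M_i(o)}.\tag{E1}$$

Let $G_o=\{\theta:\mathcal L(h_o,f_\theta)\le\epsilon\}$. For a family of vectors $\Phi_{\mathbf M}(\theta)$, define the seminorm
$$[\Phi]_\epsilon=\Big(\sum_o\int_{G_o}\big\|E_o^{1/2}\Phi_{\mathbf M(o)}(\theta)\big\|^2d\theta\Big)^{1/2}.$$
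The success probability is $[\Psi]_\epsilon^2$, where $\Psi_{\mathbf M}(\theta)=\sqrt{\mu(\theta)}\bigotimes_i\psi_{f_\theta,M_i}$.

Call $\Phi$ *negligible* if $[\Phi]_\epsilon\to0$ as $\epsilon\to0$, uniformly over the learners under consideration. Negligibility is preserved by finite sums. It is also preserved by approximation in $[\cdot]_\epsilon$ that is uniform in $\epsilon$ and in the learner.

Write $z=(x_i,t_i)_{i\le n}$. Fix integers $m_i$, put $\lambda_i=t_i+m_i$, and let
$$S_{\mathbf M}(\theta,z)=\sum_iM_i\lambda_if_\theta(x_i).$$

**Lemma 6** (An invisible direction). *In the setting of part 2 or part 3, every point $(\theta,z)$ of an open set of full measure has a box neighborhood $\Theta'\times Z'$ with the following property. After renumbering the parameters, there is a smooth field $v:\Theta'\times Z'\times Z'\to\mathbb R^P$, independent of $\mathbf M$, such that $v_1=1$ and*
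$$v(\theta,z,z')\cdot\nabla_\theta\big(S_{\mathbf M}(\theta,z)-S_{\mathbf M}(\theta,z')\big)=0.\tag{E2}$$

*Proof.* In part 2, $S_{\mathbf M}=MS$ with $S=\sum_i\lambda_if_\theta(x_i)$. The rows of $\partial_z\nabla_\theta S$ are multiples of rows of $\partial_\theta\mathcal J_n$, so its rank is everywhere less than $P$.

Near a point of maximal rank, the constant rank theorem expresses one component of $\nabla_\theta S$ through $\theta$ and the other components:
$$\partial_{\theta_1}S=H(\theta,\nabla'S),\qquad\nabla'=(\partial_{\theta_2},\dots,\partial_{\theta_P}),$$
with $H$ smooth. Let $\zeta$ and $\zeta'$ be the values of $\nabla'S$ at $z$ and $z'$. On a small box, the fundamental theorem of calculus gives (E2) for
$$v=\Big(1,\ -\int_0^1\nabla_\zeta H\big(\theta,\zeta'+s(\zeta-\zeta')\big)\,ds\Big).$$

In part 3, write
$$\lambda_if_\theta(x_i)-\lambda_i'f_\theta(x_i')=(z_i-z_i')\cdot W_i(\theta,z_i,z_i'),$$
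where $W_i$ is the average of $\nabla_{z_i}(\lambda_if_\theta(x_i))$ along the segment from $z_i'$ to $z_i$. On the diagonal, $W_i=(\lambda_i\nabla f_\theta(x_i),f_\theta(x_i))$.

Hence $\partial_\theta(W_1,\dots,W_n)$ has full row rank $n(d+1)<P$ at almost every diagonal point, and so also nearby. Choose an invertible minor and a parameter $\theta_1$ outside it. Solve for a smooth $v$ in the kernel with $v_1=1$. This field annihilates each of the $n$ differences separately, so (E2) holds for all $\mathbf M$. ∎

**Lemma 7** (No sharp localization). *Let $a(\theta,z)$ be smooth and compactly supported in a box from Lemma 6. Suppose $\theta\mapsto f_\theta$ is injective on the compact closure of $\Theta'$. Then $\Phi_{\mathbf M}=a\,e(S_{\mathbf M})$ is negligible.*

*Proof.* Let $A(\theta,z,z')=a(\theta,z)\overline{a(\theta,z')}$, and let $Y_\theta$ be the operator with kernel $\operatorname{div}_\theta(Av)$. This kernel is smooth and compactly supported. Its Fourier series in $(z,z')$ expresses $Y_\theta$ as an absolutely convergent sum of rank-one operators, uniformly in $\theta$. Thus $C_a=\int\|Y_\theta\|_1\,d\theta$ is finite, and it does not depend on $\mathbf M$.

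Let $U_{\mathbf M,\theta}$ be multiplication by $e(S_{\mathbf M}(\theta,\cdot))$. Let $\mathcal E=e(S_{\mathbf M}(\theta,z)-S_{\mathbf M}(\theta,z'))$. By (E2),
$$\operatorname{div}_\theta(A\,\mathcal E\,v)=\mathcal E\operatorname{div}_\theta(Av).$$
Integrate this identity over the half-space $\theta_1\le s$. Since $v_1=1$, the divergence theorem gives
$$\int_{\theta_1=s}|\Phi_{\mathbf M}(\theta)\rangle\langle\Phi_{\mathbf M}(\theta)|\;d\theta_2\cdots d\theta_P=\int_{\theta_1\le s}U_{\mathbf M,\theta}\,Y_\theta\,U_{\mathbf M,\theta}^\dagger\;d\theta.\tag{E3}$$

Any two parameters in $G_o$ have mutual loss at most $4\epsilon$. The loss is continuous in the parameters and vanishes only when the two analytic functions coincide. By injectivity and compactness, $G_o\cap\Theta'$ has diameter at most some $\omega(\epsilon)$ that tends to zero with $\epsilon$, whatever $h_o$ is.

So only an interval of values $s$ of length $\omega(\epsilon)$ contributes for each $o$. Take the trace of (E3) against $E_o$, integrate over this interval, and sum over $o$:
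$$[\Phi]_\epsilon^2\le\omega(\epsilon)\int\sum_o\Big|\operatorname{Tr}\big(U_{\mathbf M(o),\theta}^\dagger\,E_o\,U_{\mathbf M(o),\theta}\;Y_\theta\big)\Big|\,d\theta\le\omega(\epsilon)\,C_a .$$
The last step holds because, by (E1), the operators multiplying $Y_\theta$ form a POVM for each $\theta$. ∎

*Proof of parts 2 and 3.* We approximate $\Psi$ by finite sums of the families in Lemma 7.

First we remove the rounding. Let $\psi^K_{\theta,M}=\sqrt{p(x)}\,F_t(Mf_\theta(x))$ and
$$\kappa_K(\theta)=\sup_M\|\psi_{f_\theta,M}-\psi^K_{\theta,M}\|\le2 .$$
For almost every $\theta$, the variable $f_\theta(x)$ has a density. Given $\eta>0$, choose $R$ so that this density is at most $R\,1_{[-R,R]}$ apart from mass $\eta$. The periodicity in Lemma 1 gives, for every $M$ at once,
$$\kappa_K(\theta)^2\le4\eta+4R(2R+1)/K .$$
Hence $\kappa_K\to0$ almost everywhere.

Apply (E1) with unitaries that send a fixed vector to normalized vectors $\phi_{i,M}$. It shows that any product family satisfies
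$$\Big[\bigotimes_i\phi_{i,M_i}\Big]_\epsilon^2\le\int\prod_i\sup_M\|\phi_{i,M}(\theta)\|^2\,d\theta .$$
Let $\Psi^K$ be $\Psi$ with each copy replaced by $\psi^K$. Replacing one copy at a time gives $[\Psi-\Psi^K]_\epsilon\le n\big(\int\mu\,\kappa_K^2\big)^{1/2}$. This tends to zero by dominated convergence, uniformly in $\epsilon$ and in the learner.

Next, $\Psi^K$ is a finite sum over $(m_1,\dots,m_n)$ of families $a\,e(S_{\mathbf M})$, where $a\in L^2$ does not depend on $\mathbf M$. By (E1), $[a\,e(S_{\mathbf M})]_\epsilon\le\|a\|_2$.

The boxes allowed in Lemma 7 cover an open set of full measure. By density and a partition of unity, $a$ is an $L^2$ limit of finite sums of smooth functions supported in such boxes. Thus each $a\,e(S_{\mathbf M})$ is negligible. It follows that $\Psi^K$ is negligible, and therefore so is $\Psi$. ∎

*Classical examples.* The proof of part 1, with values alone, shows that $P+1$ exact classical examples suffice. For $n<P$, the map $\theta\mapsto(f_\theta(x_i))_{i\le n}$ has constant rank below $P$ near almost every $(\theta,\mathbf x)$. Given the data and such a neighborhood, some coordinate of $\theta$ still has a density. The success probability therefore tends to zero with $\epsilon$.

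### 3. Rank computations

**Lemma 8.** *On a $P$-dimensional space of analytic functions on $\mathbb R$, the values and derivatives at almost every $n$-tuple of points have rank $\min\{2n,P\}$.*

*Proof.* It suffices to find one such tuple. Add points one at a time, and consider the functions killed by the conditions so far. If two of them are independent, their Wronskian is nonzero somewhere, and that point lowers the dimension by two. If the dimension is one, choose a point where the remaining function is nonzero. ∎

*Proof of Corollary 2.*

*Networks.* Counting gives $n_\star\ge k$. For the converse, take $\beta_j=1$, $w_j=\omega_je_1$ and $x_i=s_ie_1$.

The activation has infinitely many nonzero Taylor coefficients at zero. Choose $2k$ of them, and apply Lemma 8 to the corresponding monomials $\omega^m$. Comparing Taylor coefficients in $s$ shows that, for almost every $(\omega_j)$, the $2k$ functions $\sigma(\omega_js)$ and $s\,\sigma'(\omega_js)$ are linearly independent.

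The Jacobian of $\mathcal J_k$ is block diagonal at our points. One block maps the variations of $(\beta_j,w_{j1})_j$ to the values and $x_1$-derivatives. It is invertible for almost every $(s_i)$ by Lemma 8. Each coordinate $l\ge2$ contributes the block $(\sigma'(\omega_js_i))_{i,j}$. This is invertible for almost every $(s_i)$, because the functions $\sigma'(\omega_js)$ are independent.

So $n_\star=k$. All rows of the Jacobian are independent, so $\mathrm{rk}(n)=n(d+1)$ for $n\le k$, and part 3 of Theorem 6 applies.

*Periodic neurons.* Write the target as $\tilde g(w\cdot x)$ with $w,\beta\ne0$, and rotate so that $w=\omega e_1$. Variations of $(\omega,\beta)$ span the functions $\cos(2\pi j\omega x_1)$ and $x_1\tilde g'(\omega x_1)$. These $D+1$ functions are independent, since the last is unbounded.

Each point imposes at most two conditions on them, so $n_\star\ge\lceil(D+1)/2\rceil$. By Lemma 8, this many generic points on the first axis determine these variations. At any such point with $\tilde g'(\omega s)\ne0$, the transverse derivatives determine the remaining variations of $w$.

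*Quadratic forms.* The gradient of $x^{\mathsf T}Ax$ is $2Ax$, so $d$ independent points determine the symmetric matrix $A$. With fewer points, the variation $vv^{\mathsf T}$ is invisible for any $v$ orthogonal to all of them.

*Polynomials.* The Alexander–Hirschowitz theorem [16] states that, for $D\ge5$, the values and gradients at $n$ general points of $\mathbb C^d$ have rank $\min\{n(d+1),\binom{d+D}{D}\}$ on polynomials of degree at most $D$. A nonzero polynomial minor is also nonzero at some real point. Hence $\mathrm{rk}(n)$ has the same value, which gives $n_\star$ and the hypothesis of part 3. ∎
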